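\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Price of Precision in Approximate Coded Matrix Multiplication: Converse, Construction, and Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each worker stores a $1/m$ fraction of two matrices through a linear code, exact recovery of their product takes $2m-1$ responses, while $m$ responses suffice for any positive error. The known codes with threshold $m$ consume $m$ digits of working precision for each digit they deliver, and it has been open whether other codes or decoders avoid this cost. We determine the cost at every threshold. For rounding unit $\sigma$ and blocks of width at least $m$, the least worst-case error from any $k\ge m$ of $N>k$ workers, over all linear encoders and all decoders, is $\Theta(\sigma^{1/L})$ with $L=\lceil m/(k-m+1)\rceil$. The lower bound treats each worker as a task vector, that is, as one rank-one linear combination of the data, and iterates a rank count. A graded MatDot code attains it. We also find the capacity under random stragglers, and show that approximation does not lower the threshold of Lagrange coded computing when there are enough workers.
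\end{abstract}

\section{Introduction}

Coded computing protects a distributed matrix product against slow or failed workers, called stragglers. Each worker multiplies one linear combination of the $m$ blocks of $A$ by one linear combination of the $m$ blocks of $B$. The product $AB$ must be decodable from any $k$ responses, and $k$ is called the recovery threshold. MatDot codes reach $k=2m-1$ \cite{dutta}, and no linear code that tolerates a straggler recovers $AB$ exactly from fewer responses \cite{yu}.

Jeong, Devulapalli, Cadambe and Calmon \cite{jeong} showed that this barrier disappears under approximation. If the evaluation points of a MatDot code are placed close to zero, then $m$ responses give any prescribed accuracy. Wang, Jia and Jafar \cite{wang} observed that these \emph{approximate MatDot} codes need about $m\nu$ digits of precision to deliver $\nu$ digits of the product. Their analysis concerns this one family. It takes the evaluation points to be generic and treats the coefficients of the product polynomial as independent scalars. They left open whether special points, decoders that use the dependence, or other uses of multiple scales could do better.

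Other work on precision addresses different questions. Numerically stable codes \cite{fahim,rama} keep the threshold of exact recovery. The codes of \cite{tang} trade word length for threshold when the inputs are bounded integers. The precision consumed by approximate bilinear algorithms is studied in \cite{bini} and, recently, in \cite{prec}. To our knowledge, no sharp lower bound valid for all linear codes was known at any threshold from $m$ to $2m-2$.

Our approach comes from the analysis of task vectors by Dong, Jiang, Zhu and Ning \cite{dong}. They model a task vector as a single demonstration $(X\beta,Y\beta)$ formed from the given demonstrations $(X,Y)$. It contributes the rank-one term $Y\beta(X\beta)^\top$ to an estimate built on $YX^\top$. Several such vectors act as redundancy against dropped tokens, and a rank count shows what one of them cannot represent. A worker is such a vector and a straggler is a dropped token, so we count ranks too: $k+1$ rank-one terms that sum to a matrix of rank $m$ have only $k+1-m$ dimensions to spare. We make this count robust to approximation and apply it repeatedly, which gives the following law.

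\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textbf{Precision Staircase}\\[3pt]
\emph{To deliver $\nu$ digits of the product from any $k$ responses, the best linear code needs\\ $\lceil m/(k-m+1)\rceil\,\nu\pm O(1)$ digits of working precision.}}}
\end{center}

Our contributions are the following.
\begin{itemize}
\item \textbf{A Converse for All Linear Codes:} Every accurate code below threshold $2m-1$ must store its input at widely separated scales (Theorem~\ref{thm:scale}). The resulting lower bound allows arbitrary decoders. At $k=m$ it shows that the factor $m$ found in \cite{wang} cannot be avoided, which settles their question in the model of \cite{jeong}.
\item \textbf{Optimal Codes at Every Threshold:} A graded version of MatDot matches the converse (Theorem~\ref{thm:main}). The thresholds $2m-1$ and $m$ are the two ends of one trade-off.
\item \textbf{Random Stragglers and Higher Degree:} If each worker responds with probability $\rho$ and $\ell$ digits are spent per digit delivered, the capacity is $\rho\ell/(\ell+1)$ blocks per worker (Theorem~\ref{thm:random}). For Lagrange coded computing with enough workers, no amount of precision lowers the threshold (Proposition~\ref{prop:lcc}).
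\end{itemize}

\section{Setting: Linear Codes with Finite-Precision Workers}

\textbf{Notations:} Let $[N]=\{1,\dots,N\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius, nuclear and largest-entry norms are $\norm{\cdot}_F$, $\norm{\cdot}_*$ and $\norm{\cdot}_{\max}$. We put $\ip{M}{Z}=\tr(M^\top Z)$, and $I$ is the $m\times m$ identity.

\medskip\noindent\textbf{Linear Codes:} We use the model of \cite{jeong}. The inputs $A\in\R^{n\times mw}$ and $B\in\R^{mw\times n}$ satisfy $\norm{A}_F,\norm{B}_F\le1$. They are cut into blocks $A_i\in\R^{n\times w}$ and $B_i\in\R^{w\times n}$, so that $AB=\sum_{i=1}^mA_iB_i$. \emph{We assume $w\ge m$ throughout}; for square matrices this means $n\ge m^2$. Worker $j\in[N]$ is given
\[
\tA_j=\sum_{i=1}^m\alpha_{j,i}A_i,\qquad \tB_j=\sum_{i=1}^m\beta_{j,i}B_i,\qquad\text{where }\alpha_j,\beta_j\in\R^m,\quad \norm{\alpha_j},\norm{\beta_j}\le1 .
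\]
The normalization says exactly that the encoded entries stay in $[-1,1]$ for all inputs. The grid partitions also allowed in \cite{jeong} are treated in Section~\ref{sec:further}.

\medskip\noindent\textbf{Finite Precision:} For $0<\sigma<1$, let $Q:\R\to\R$ be a rounding rule with
\begin{equation}\label{eq:round}
|Q(u)-u|\le\min\{\sigma,|u|\}\quad\text{for all }u,\qquad Q(u)=0\quad\text{for }|u|<\sigma/2 .
\end{equation}
Examples are rounding to the nearest multiple of $\sigma$ and truncation toward zero. As in the experiments of \cite{wang}, both operands and the result are rounded entrywise, so worker $j$ returns
\[
R_j=Q\big(Q(\tA_j)\,Q(\tB_j)\big).
\]
For a set $S\subseteq[N]$ of responding workers, define
\[
\err_S=\inf_{\phi}\,\sup_{A,B}\,\big\lVert\phi\big((R_j)_{j\in S}\big)-AB\big\rVert_{\max},
\qquad
\mathcal E_k(\sigma)=\inf_{\text{codes}}\ \max_{|S|=k}\err_S .
\]
The decoder $\phi$ is an arbitrary function, and the code may depend on $\sigma$.

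\medskip\noindent\textbf{Workers as Rank-One Matrices:} As in the optimization problem of \cite{jeong}, worker $j$ is represented by $M_j=\alpha_j\beta_j^\top$ and the desired product by $I$. For $d\in\R^S$ write $M(d)=\sum_{j\in S}d_jM_j$, and for $\sigma\ge0$ let
\begin{equation}\label{eq:gamma}
\gamma_S(\sigma)=\min_{d\in\R^S}\big\{\norm{I-M(d)}+\sigma\norm{d}_1\big\}.
\end{equation}
The two terms measure the bias and the amplified rounding error of the linear decoder $\sum_jd_jR_j$. Nonlinear decoders gain at most a factor independent of $\sigma$. This is an instance of a classical principle of optimal recovery \cite{marchuk}.

\begin{proposition}[\textbf{Reduction to Linear Decoders}]\label{prop:linear}
For every code, every $S\subseteq[N]$ and $0<\sigma<1$,
\[
\frac{\gamma_S(\sigma)}{144m}\le\err_S\le4\sqrt w\,\gamma_S(\sigma).
\]
\end{proposition}

All proofs are given in Appendix~\ref{app:proofs}.

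\section{Emergence of Separated Scales in Approximate Codes}

\subsection{Warm-up: Counting Ranks for Exact Recovery}

We first rederive the known bound $k\ge2m-1$ \cite{yu} in a form that can be perturbed. Take $k+1$ workers, any $k$ of which span $I$, and fix $d$ with $M(d)=I$. For each $j$, subtracting from $d$ a decoder that omits $j$ gives a linear relation among the $M_i$ whose $j$-th coefficient is $d_j$. A generic combination of these relations gives $c$ with $M(c)=0$ and with $c_j\ne0$ whenever $d_j\ne0$.

For $v\in\R^m$, the tuple $(c_jM_jv)_j$ lies in $\bigoplus_j\im M_j$, a space of dimension at most $k+1$. Summation maps this space onto $\R^m$ and sends the tuple to zero. Hence the map $v\mapsto(c_jM_jv)_j$ has rank at most $k+1-m$. It is also injective, because a vector $v$ in its kernel satisfies $v=\sum_jd_jM_jv=0$. Therefore $m\le k+1-m$.

\subsection{Iterating the Count for Approximate Recovery}

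If $I$ is only close to the spans, then $M(c)$ is small but need not vanish. The count then yields a subspace that the workers see only faintly, and it can be repeated inside that subspace. We state the result for arbitrary ranks and allow a set $P$ of workers that cannot be spared.

\begin{theorem}[\textbf{Scale Separation}]\label{thm:scale}
Let $M_j\in\R^{m\times m}$, $j\in S$, be any matrices, let $P\subseteq S$, and let $0<\varepsilon\le1/4$. Suppose that $I$ is within operator-norm distance $\varepsilon$ of $\spn\{M_i:i\in S\}$, and also of $\spn\{M_i:i\in S\setminus\{j\}\}$ for every $j\in S\setminus P$. Put $r=\sum_{j\in S}\rank M_j-m$. Then for every integer $h\ge0$ there is a subspace $V_h\subseteq\R^m$ with
\[
\dim V_h\ge m-hr-\sum_{j\in P}\rank M_j
\]
such that
\[
\norm{M_jv}\le\big(12|S|^2\varepsilon\big)^h\,\norm{M_j}\,\norm{v}\qquad\text{for all }j\in S,\ v\in V_h .
\]
\end{theorem}

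The proof has three components, described here for $P=\emptyset$.
\begin{itemize}
\item \textbf{Dominating Relation:} Differences of decoders give a vector $c$ with $|c_j|\ge|d_j|>0$ for all $j$, while $F=M(d)^{-1}M(c)$ has norm $O(\varepsilon)$.
\item \textbf{Rank Count:} On a subspace of codimension at most $r$, we have $c_jM_jv=d_jM_jFv$ for all $j$. There, every worker sees $v$ no more strongly than it sees the much shorter vector $Fv$.
\item \textbf{Iteration:} Imposing this condition on $v,Fv,\dots,F^{h-1}v$ costs at most $hr$ dimensions. This is the chain of subspaces that defines the observability index in linear systems theory \cite{kailath}.
\end{itemize}
Thus \textbf{at most $r$ directions of the input can be stored at full strength, at most $2r$ above scale $\varepsilon^2$, and so on}, up to constant factors. A small input along the faintest direction is erased by rounding, which gives the following bound.

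\begin{corollary}\label{cor:pivot}
Let $0<\sigma<1$, and let $S$ be a nonempty set of workers of a code with $\gamma_S(\sigma)\le\varepsilon$. Put $P(S)=\{j\in S:\gamma_{S\setminus\{j\}}(\sigma)>\varepsilon\}$. If an integer $h\ge0$ satisfies $h(|S|-m)+|P(S)|<m$, then
\[
\varepsilon\ge\frac{\sigma^{1/(h+1)}}{12|S|^2}.
\]
\end{corollary}

\section{Attaining the Staircase with Graded MatDot Codes}

Theorem~\ref{thm:scale} suggests placing $r$ blocks at each scale. Let $m\le k<N$, and put
\[
r=k-m+1,\qquad L=\lceil m/r\rceil,\qquad\delta=\sigma^{1/L}.
\]
Give block $i$ the grade $g(i)=\lfloor(i-1)/r\rfloor\in\{0,\dots,L-1\}$. With the fixed evaluation points $x_j=j/N$, define
\begin{equation}\label{eq:code}
\alpha_{j,i}=m^{-1/2}\,\delta^{g(i)}\,x_j^{\,i-1},\qquad
\beta_{j,l}=m^{-1/2}\,\delta^{L-1-g(l)}\,x_j^{\,m-l}.
\end{equation}
For $r\ge m$ this is MatDot \cite{dutta}, and for $r=1$ it is approximate MatDot \cite{jeong}. The use of powers of a small parameter to suppress unwanted terms is the device of approximate bilinear algorithms \cite{bini}.

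In the product polynomial, the coefficient of $x^{m-1}$ is $\delta^{L-1}AB/m$, and every term of degree at least $k$ carries a further factor of $\delta$. The decoder therefore interpolates as if the degree were $k-1$. For $|S|=k$, let $\omega^S\in\R^S$ be the unique solution of the Vandermonde system
\begin{equation}\label{eq:omega}
\sum_{j\in S}\omega^S_jx_j^{\,e}=\mathbf 1\{e=m-1\},\qquad0\le e\le k-1 .
\end{equation}
Put $\Gamma=\max_{|S|=k}\norm{\omega^S}_1$, which depends only on $m$, $k$ and $N$.

\begin{theorem}[\textbf{Precision Staircase}]\label{thm:main}
Let $m\le k<N$ and $L=\lceil m/(k-m+1)\rceil$. For all $0<\sigma<1$,
\[
\frac{\sigma^{1/L}}{1728\,m\,(k+1)^2}\ \le\ \mathcal E_k(\sigma)\ \le\ 8m\Gamma\sqrt w\;\sigma^{1/L}.
\]
The code \eqref{eq:code} with a linear decoder achieves the upper bound.
\end{theorem}

\begin{table}[h]
\centering
\caption{Digits of working precision per digit delivered for $m=12$, computed from Theorem~\ref{thm:main}.}
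\medskip
\begin{tabular}{lcccccc}
\toprule
\textbf{Threshold $k$} & $12$ & $13$ & $14$ & $15$--$16$ & $17$--$22$ & $\ge23$\\
\midrule
\textbf{Factor $L$} & $12$ & $6$ & $4$ & $3$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound already applies with a single straggler. It has three consequences.
\begin{itemize}
\item \textbf{Threshold at a Given Precision:} For $\lambda\ge1$, error $O(\sigma^{1/\lambda})$ is attainable at a threshold $m\le k<N$ if and only if
\[
k\ge m-1+\big\lceil m/\lfloor\lambda\rfloor\big\rceil .
\]
\item \textbf{No Gain below Double Precision:} Saving even one response over MatDot doubles the number of digits. Doubling them already saves $\lfloor m/2\rfloor$ responses.
\item \textbf{Comparison at Equal Storage:} Let $m\le k<2m-1$, so that $r<m$. To deliver $\nu$ digits, a worker holds a fraction $1/m$ of the entries in words of about $L\nu$ digits. Exact MatDot with $r$ blocks holds a fraction $1/r\le L/m$ in words of about $\nu$ digits, and its threshold is $2r-1<k$.
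\end{itemize}
So, to first order in $\nu$ and up to divisibility of the dimensions, \textbf{every linear code below threshold $2m-1$ is beaten by an exact MatDot code that stores no more digits}.

\section{Further Discussions}\label{sec:further}

\textbf{Random Stragglers.} The tokens in \cite{dong} are dropped at random, and one might hope that random losses are cheaper than worst-case ones. Let $S$ contain each worker independently with probability $\rho\in(0,1)$. Fix $\eta\in(0,1)$ and $\lambda\ge1$. Call $m$ \emph{achievable} if, for some $n$, some $w\ge m$ and some constant $C$, every $\sigma\in(0,1)$ admits a code with
\[
\Pr\big[\err_S\le C\sigma^{1/\lambda}\big]\ge\eta .
\]
Let $m_*(N)$ be the largest achievable $m$, or $0$ if there is none.

\begin{theorem}[\textbf{Capacity; Random Stragglers}]\label{thm:random}
With $\ell=\lfloor\lambda\rfloor$,
\[
m_*(N)=\frac{\ell}{\ell+1}\,\rho N+O(\sqrt N),
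\]
where the implied constant depends only on $\rho$ and $\eta$.
\end{theorem}

The leading term does not depend on $\eta$. For $\lambda=1$, the theorem shows that the factor two of MatDot is needed even when stragglers are rare and random, and decoding only has to succeed with a small fixed probability.

\medskip\noindent\textbf{Other Error Models.} The exponent does not depend on the particular rule \eqref{eq:round}. It is the same when only one operand is inexact, and under relative errors of floating-point type.

\begin{proposition}\label{prop:models}
With $k$ and $L$ as in Theorem~\ref{thm:main}, the optimal error is also $\Theta(\sigma^{1/L})$ in each of the following models, where the perturbations are worst-case and all other arithmetic is exact.
\begin{enumerate}
\item[(a)] Each entry of each $\tB_j$ is changed by at most $\sigma$. The same holds with $\tA_j$ in place of $\tB_j$.
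\item[(b)] Each entry of each $\tA_j\tB_j$ is multiplied by a factor in $[1-\sigma,1+\sigma]$.
\end{enumerate}
\end{proposition}

\medskip\noindent\textbf{Grid Partitions.} The model of \cite{jeong} also permits cutting $A$ into $p\times q$ blocks and $B$ into $q\times p$ blocks, with $pq=m$. Assume again that the inner block width is at least $m$, and give $A_{a,l}$ and $B_{l,a}$ the common index $(a,l)$. For the inputs of Lemma~\ref{lem:embed}, $\tr Z$ is then the sum of the corner entries of the $p$ diagonal blocks of $AB$. One of these entries has modulus at least $|\tr Z|/p$. The lower bounds of Proposition~\ref{prop:linear} and Theorem~\ref{thm:main} therefore hold with an extra factor $1/p$, and no such partition improves the exponent.

\medskip\noindent\textbf{Polynomials of Higher Degree.} The work \cite{jeong} was motivated by a wider search for low-redundancy codes for polynomial computations. In Lagrange coded computing \cite{lcc}, worker $j$ returns $f(\sum_i\alpha_{j,i}X_i)$ for a polynomial $f$ of degree $D$. Any $D(m-1)+1$ responses determine $f(X_1),\dots,f(X_m)$ exactly. With enough workers, approximation does not save even one response.

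\begin{proposition}\label{prop:lcc}
Let $m,D\ge2$ and $N\ge(2D-1)(m-1)$. Let $X_1,\dots,X_m\in[-1,1]^D$, and let $f$ be the product of the $D$ coordinates. For every choice of $\alpha_1,\dots,\alpha_N\in\R^m$, there are $D(m-1)$ workers from whose exact responses every decoder has worst-case error at least $1$ on some $f(X_i)$.
\end{proposition}

The decoder that always answers zero has error $1$, so these responses are of no use in the worst case.

\section{Conclusion}

Viewing a worker as one rank-one combination of the data reduces the price of precision to a dimension count. A code with threshold $k$ has room for $k-m+1$ blocks at each scale, so it needs $\lceil m/(k-m+1)\rceil$ scales, and graded MatDot codes use exactly that many. The same count determines the capacity under random stragglers.

\begin{thebibliography}{99}\small
\bibitem{afl} N.~Alon, P.~Frankl, and L.~Lov\'asz. The chromatic number of Kneser hypergraphs. \emph{Trans. Amer. Math. Soc.}, 298, 1986.
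\bibitem{bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17, 1980.
\bibitem{dong} Y.~Dong, J.~Jiang, Z.~Zhu, and X.~Ning. Understanding task vectors in in-context learning: Emergence, functionality, and limitations. arXiv:2506.09048, 2025.
\bibitem{dutta} S.~Dutta, M.~Fahim, F.~Haddadpour, H.~Jeong, V.~Cadambe, and P.~Grover. On the optimal recovery threshold of coded matrix multiplication. \emph{IEEE Trans. Inf. Theory}, 66(1):278--301, 2020.
\bibitem{fahim} M.~Fahim and V.~R. Cadambe. Numerically stable polynomially coded computing. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem{jeong} H.~Jeong, A.~Devulapalli, V.~R. Cadambe, and F.~Calmon. $\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication. arXiv:2105.01973, 2021.
\bibitem{kailath} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
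\bibitem{marchuk} A.~G. Marchuk and K.~Yu. Osipenko. Best approximation of functions specified with an error at a finite number of points. \emph{Math. Notes}, 17, 1975.
\bibitem{prec} Precision complexity of algebraic computation: From border rank to quantization and dropout. Preprint, arXiv:2612.21447, 2026.
\bibitem{rama} A.~Ramamoorthy and L.~Tang. Numerically stable coded matrix computations via circulant and rotation matrix embeddings. \emph{IEEE Trans. Inf. Theory}, 68, 2022.
\bibitem{tang} L.~Tang, K.~Konstantinidis, and A.~Ramamoorthy. Erasure coding for distributed matrix multiplication for matrices with bounded entries. arXiv:1811.02144, 2018.
\bibitem{wang} J.~Wang, Z.~Jia, and S.~A. Jafar. Price of precision in coded distributed matrix multiplication: A dimensional analysis. arXiv:2105.07567, 2021.
\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. In \emph{AISTATS}, pages 1215--1225, 2019.
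\bibitem{yu} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr. Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding. \emph{IEEE Trans. Inf. Theory}, 66(3):1920--1933, 2020.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:dual}
For every $\sigma\ge0$,
\[
\gamma_S(\sigma)=\max\big\{\tr Z:\ \norm{Z}_*\le1,\ \ |\ip{M_j}{Z}|\le\sigma\text{ for all }j\in S\big\}.
\]
\end{lemma}

\begin{proof}
The minimum in \eqref{eq:gamma} is attained, since the objective is coercive for $\sigma>0$ and is the distance to a subspace for $\sigma=0$. The function
\[
\psi(Z,d)=\tr Z-\sum_{j\in S}d_j\ip{M_j}{Z}+\sigma\norm{d}_1
\]
is continuous, affine in $Z$ and convex in $d$. The ball $\norm{Z}_*\le1$ is compact and convex, so the minimax theorem gives $\inf_d\max_Z\psi=\max_Z\inf_d\psi$. The left side is $\gamma_S(\sigma)$, because the operator and nuclear norms are dual. On the right, $\inf_d\psi$ equals $\tr Z$ if all $|\ip{M_j}{Z}|\le\sigma$, and equals $-\infty$ otherwise.
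\end{proof}

\begin{lemma}\label{lem:embed}
For inputs $A,B$ and a position $(a,b)$, define $Z\in\R^{m\times m}$ by $Z_{il}=(A_iB_l)_{ab}$. Then
\[
\norm{Z}_*\le1,\qquad(AB)_{ab}=\tr Z,\qquad(\tA_j\tB_j)_{ab}=\ip{M_j}{Z}.
\]
Conversely, every $Z$ with $\norm{Z}_*\le1$ arises at position $(1,1)$ from inputs with $\norm{A}_F=\norm{B}_F=\norm{Z}_*^{1/2}$. Moreover, each $A_i$ can be taken to vanish outside the first $m$ entries of its first row, and each $B_l$ outside the first $m$ entries of its first column.
\end{lemma}

\begin{proof}
Let row $i$ of $U\in\R^{m\times w}$ be row $a$ of $A_i$, and let column $l$ of $W\in\R^{w\times m}$ be column $b$ of $B_l$. Then $Z=UW$, so $\norm{Z}_*\le\norm{U}_F\norm{W}_F\le1$. The two identities follow by expanding the products.

For the converse, the singular value decomposition gives $Z=UW$ with $U,W\in\R^{m\times m}$ and $\norm{U}_F^2=\norm{W}_F^2=\norm{Z}_*$. Since $w\ge m$, we can place row $i$ of $U$ in $A_i$ and column $l$ of $W$ in $B_l$, and set all other entries to zero.
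\end{proof}

\begin{lemma}\label{lem:round}
If the vectors $x,y$ each have norm at most $\theta$ and at most $t$ nonzero entries, then
\[
|Q(x)^\top Q(y)-x^\top y|\le3\theta\sigma\sqrt t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:round}, both $\norm{Q(x)-x}$ and $\norm{Q(y)-y}$ are at most $\sigma\sqrt t$, and $\norm{Q(y)}\le2\theta$. Apply Cauchy--Schwarz to the two terms of $(Q(x)-x)^\top Q(y)+x^\top(Q(y)-y)$.
\end{proof}

\section{Proof of Theoretical Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:linear}}

\begin{proof}
By Cauchy--Schwarz, $\norm{\tA_j}_F\le\norm{A}_F$ and $\norm{\tB_j}_F\le\norm{B}_F$.

For the upper bound, Lemma~\ref{lem:round} and the final rounding give
\[
\norm{R_j-\tA_j\tB_j}_{\max}\le3\sigma\sqrt w+\sigma\le4\sigma\sqrt w .
\]
Let $d$ attain \eqref{eq:gamma}. By Lemma~\ref{lem:embed}, every entry of $AB-\sum_jd_j\tA_j\tB_j$ has the form $\ip{I-M(d)}{Z}$ with $\norm{Z}_*\le1$. The decoder $\sum_jd_jR_j$ therefore has error at most $\norm{I-M(d)}+4\sigma\sqrt w\norm{d}_1\le4\sqrt w\,\gamma_S(\sigma)$.

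For the lower bound, let $Z$ attain the maximum in Lemma~\ref{lem:dual}, and put $\tau=1/(144m)$. Use Lemma~\ref{lem:embed} to realize $\tau Z$ and $-\tau Z$ by two pairs of inputs. For either pair and any $j\in S$, only the $(1,1)$ entry of $Q(\tA_j)Q(\tB_j)$ can be nonzero. By Lemma~\ref{lem:round} with $\theta=\sqrt\tau$ and $t=m$, its modulus is at most
\[
\tau\sigma+3\sigma\sqrt{\tau m}=\tau\sigma+\sigma/4<\sigma/2 .
\]
Hence $R_j=0$ for all $j\in S$ and for both pairs. The two products have $(1,1)$ entries $\pm\tau\gamma_S(\sigma)$, so every decoder errs by at least $\tau\gamma_S(\sigma)$ on one of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scale}}

\begin{proof}
Write $s=|S|$. By slightly perturbing a best approximation of $I$, choose $d\in\R^S$ with all entries nonzero and $\norm{I-M(d)}\le2\varepsilon\le1/2$. Then $J=M(d)$ is invertible and $\norm{J^{-1}}\le2$.

\medskip\noindent\textbf{1. A dominating relation.}
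For each $j\in S\setminus P$, choose $d^{(j)}\in\R^S$ with $d^{(j)}_j=0$ and $\norm{I-M(d^{(j)})}\le\varepsilon$. Let the $t_j$ be independent and uniform on $[-2s,2s]$, and put
\[
c=\sum_{j\in S\setminus P}t_j\,\big(d-d^{(j)}\big).
\]
For $j\in S\setminus P$, the ratio $c_j/d_j$ equals $t_j$ plus a quantity independent of $t_j$. Hence $\Pr[\,|c_j|<|d_j|\,]\le1/(2s)$. By a union bound we can fix the $t_j$ so that
\begin{equation}\label{eq:dominate}
|c_j|\ge|d_j|>0\qquad\text{for all }j\in S\setminus P .
\end{equation}
Since $\norm{M(d-d^{(j)})}\le3\varepsilon$, we have $\norm{M(c)}\le6s^2\varepsilon$. The matrix $F=J^{-1}M(c)$ therefore satisfies $\norm{F}\le12s^2\varepsilon$.

\medskip\noindent\textbf{2. The rank count.}
Let $H=\bigoplus_{j\in S}\im M_j$ be the external direct sum, so that $\dim H=m+r$. Let $\Sigma:H\to\R^m$ add the components. The image of $\Sigma$ contains $\im J=\R^m$, so $\dim\ker\Sigma=r$. Define
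\[
G:\R^m\to H,\qquad Gv=\big(c_jM_jv-d_jM_jFv\big)_{j\in S}.
\]
Then $\Sigma Gv=M(c)v-JFv=0$ for every $v$. Hence $\rank G\le r$.

\medskip\noindent\textbf{3. Iteration.}
Put
\[
V_h=\bigcap_{t=0}^{h-1}\ker(GF^t)\ \cap\ \bigcap_{j\in P}\ker M_j ,
\]
where an empty intersection is $\R^m$. Its codimension is at most $hr+\sum_{j\in P}\rank M_j$.

Let $v\in V_h$. For $j\in P$ we have $M_jv=0$. For $j\in S\setminus P$ and $0\le t<h$, the equation $GF^tv=0$ gives $c_jM_jF^tv=d_jM_jF^{t+1}v$. By \eqref{eq:dominate}, $\norm{M_jF^tv}\le\norm{M_jF^{t+1}v}$. Chaining these inequalities yields
\[
\norm{M_jv}\le\norm{M_jF^hv}\le(12s^2\varepsilon)^h\,\norm{M_j}\,\norm{v}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:pivot}}

\begin{proof}
The objective in \eqref{eq:gamma} is positive for every $d$, so $\varepsilon>0$. The claim is immediate if $\varepsilon>1/4$. Otherwise Theorem~\ref{thm:scale} applies with $P=P(S)$, because $\gamma_T(\sigma)$ is at least the distance from $I$ to $\spn\{M_j:j\in T\}$.

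Each $M_j$ has rank and norm at most one. Hence $\dim V_h\ge m-h(|S|-m)-|P(S)|>0$. Take a unit vector $v\in V_h$, and put $\theta=12|S|^2\varepsilon$ and $z=\min\{1,\sigma\theta^{-h}\}$. The matrix $Z=z\,vv^\top$ satisfies $\norm{Z}_*\le1$ and
\[
|\ip{M_j}{Z}|\le z\norm{M_jv}\le\sigma\qquad\text{for all }j\in S .
\]
Lemma~\ref{lem:dual} gives $z\le\gamma_S(\sigma)\le\varepsilon<1$. So $z=\sigma\theta^{-h}$, and $\sigma\le\varepsilon\theta^h\le\theta^{h+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $r=k-m+1$.

\medskip\noindent\textbf{1. Lower bound.}
Fix a code, let $\varepsilon=\max_{|T|=k}\gamma_T(\sigma)$, and let $S$ be any set of $k+1$ workers. Adding a worker cannot increase $\gamma$, so $\gamma_S(\sigma)\le\varepsilon$, and $P(S)=\emptyset$. For $h=L-1=\lfloor(m-1)/r\rfloor$ we have $h(|S|-m)=hr<m$. Corollary~\ref{cor:pivot} gives
\begin{equation}\label{eq:gammalow}
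\max_{|T|=k}\gamma_T(\sigma)\ge\frac{\sigma^{1/L}}{12(k+1)^2}.
\end{equation}
The lower bound now follows from Proposition~\ref{prop:linear}.

\medskip\noindent\textbf{2. Upper bound.}
All entries in \eqref{eq:code} have modulus at most $m^{-1/2}$, so the code is normalized. For $|S|=k$, put $d=m\delta^{1-L}\omega^S$. Then
\[
M(d)_{il}=\delta^{g(i)-g(l)}\sum_{j\in S}\omega^S_j\,x_j^{\,m-1+i-l}.
\]
If $i-l<r$, the exponent $m-1+i-l$ lies between $0$ and $k-1$, and \eqref{eq:omega} gives $M(d)_{il}=\mathbf 1\{i=l\}$. If $i-l\ge r$, then $g(i)-g(l)\ge1$, so $|M(d)_{il}|\le\delta\Gamma$. Hence $\norm{I-M(d)}\le m\Gamma\delta$.

Since $\sigma=\delta^L$, we also have $\sigma\norm{d}_1\le m\Gamma\delta$. Thus $\gamma_S(\sigma)\le2m\Gamma\sigma^{1/L}$. The linear decoder in the proof of Proposition~\ref{prop:linear} gives the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

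\begin{proof}
\textbf{1. Achievability.}
Let $k=\big\lfloor\rho N-\frac12\sqrt{N/(1-\eta)}\big\rfloor$. If $k<1$, then $\rho N=O(\sqrt N)$ and there is nothing to prove. Otherwise put $m=\lfloor\ell(k+1)/(\ell+1)\rfloor$. Then $1\le m\le k<N$ and $m\le\ell(k-m+1)$, so $\lceil m/(k-m+1)\rceil\le\ell\le\lambda$.

By Theorem~\ref{thm:main}, the code \eqref{eq:code} has error $O(\sigma^{1/\lambda})$ whenever $|S|\ge k$. By Chebyshev's inequality this event has probability at least $\eta$. Hence $m_*(N)\ge\frac{\ell}{\ell+1}\rho N-O(\sqrt N)$.

\medskip\noindent\textbf{2. Converse.}
Let $m$ be achievable with constant $C$, and put $\varepsilon=144mC\sigma^{1/\lambda}$. Since $\lambda<\ell+1$, we can fix $\sigma$ so small that $\varepsilon<\sigma^{1/(\ell+1)}/(12N^2)$. For the corresponding code, let
\[
\chi(S)=\mathbf 1\{\gamma_S(\sigma)\le\varepsilon\}.
\]
This function is nondecreasing in $S$, and $\chi(\emptyset)=0$ because $\gamma_\emptyset(\sigma)=1$. By Proposition~\ref{prop:linear}, $\mu=\E\chi(S)\ge\eta$.

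With $h=\ell$, the conclusion of Corollary~\ref{cor:pivot} is false for every nonempty $S$. Its hypothesis must therefore fail, so
\begin{equation}\label{eq:count}
(\ell+1)m\le\ell|S|+|P(S)|\qquad\text{whenever }\chi(S)=1 .
\end{equation}

We bound the mean of $|P(S)|$ by the standard count of pivotal coordinates. Let $\Delta_j=\E[\chi(S\cup\{j\})-\chi(S\setminus\{j\})]$. By independence,
\[
\Pr[\chi(S)=1,\ j\in P(S)]=\rho\Delta_j,\qquad
\Cov\big(\chi(S),\mathbf 1\{j\in S\}\big)=\rho(1-\rho)\Delta_j .
\]
Put $\kappa=\Cov(\chi(S),|S|)$. Summing over $j$ gives $\E[\chi(S)|P(S)|]=\kappa/(1-\rho)$. In particular $\kappa\ge0$, and Cauchy--Schwarz gives $\kappa\le\sqrt N/4$. Multiplying \eqref{eq:count} by $\chi(S)$ and taking expectations,
\[
(\ell+1)m\mu\le\ell(\rho N\mu+\kappa)+\frac{\kappa}{1-\rho}.
\]
It follows that
\[
m\le\frac{\ell}{\ell+1}\rho N+\frac{\sqrt N}{4\eta(1-\rho)}.\qedhere
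\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:models}}

\begin{proof}
In both models, each returned entry differs from its exact value by at most $\sigma\sqrt w$. The upper bound of Theorem~\ref{thm:main} therefore holds with the same proof. It remains to prove the lower bounds.

\medskip\noindent\textbf{1. Model (a).}
Let $\varepsilon$ exceed the worst-case error of a code over all sets of $k$ workers. We show that $\sigma\le\theta^L$ for $\theta=12(k+1)^2\varepsilon$, and may assume $\varepsilon\le1/4$.

For $|T|=k$, let $Z$ attain the maximum in Lemma~\ref{lem:dual} for $\gamma_T(0)$. Without any perturbation, the inputs realizing $\pm Z$ give zero responses on $T$. Hence $\gamma_T(0)\le\varepsilon$.

Now apply Theorem~\ref{thm:scale} to $k+1$ workers, with $P=\emptyset$ and $h=L-1$. It gives a unit vector $v$ with $|\beta_j^\top v|\le\theta^{L-1}$ for each of these workers that has $\alpha_j\ne0$. Put $z=\min\{1,\sigma\theta^{1-L}\}$. Take $(A_i)_{11}=v_i$ and $(B_i)_{11}=\pm zv_i$, with all other entries zero. For each of these workers, either $\tA_j=0$ or an allowed perturbation makes $\tB_j$ zero. All their responses then vanish, while $(AB)_{11}=\pm z$. Thus $z\le\varepsilon<1$, and $\sigma\le\varepsilon\theta^{L-1}\le\theta^L$. Transposing the product exchanges the roles of $A$ and $B$.

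\medskip\noindent\textbf{2. Model (b).}
Workers with $M_j=0$ always return zero. Relative errors are unaffected by rescaling, so we may assume that all other workers have $\norm{\alpha_j}=\norm{\beta_j}=1$. Each nonzero $M_j$ then has an entry of modulus at least $1/m$.

Fix $T$ with $|T|=k$, and put $b=1/(2km^3)$. Let $Z_0$ have independent entries, uniform on $[-m^{-2},m^{-2}]$. Then $\norm{Z_0}_*\le1$, and $\Pr[\,|\ip{M_j}{Z_0}|<b\,]\le bm^3=1/(2k)$ for each nonzero $M_j$. We can therefore fix $Z_0$ with $|\ip{M_j}{Z_0}|\ge b$ for all $j\in T$ with $M_j\ne0$.

Let $Z$ attain the maximum in Lemma~\ref{lem:dual} for $\gamma_T(\sigma)$. Then $b|\ip{M_j}{Z}|\le\sigma|\ip{M_j}{Z_0}|$ for all $j\in T$. So the responses to the inputs realizing $Z_0/2$ can be perturbed into the exact responses to the inputs realizing $(Z_0+bZ)/2$. The two products differ by $b\gamma_T(\sigma)/2$ in one entry. The error on $T$ is therefore at least $b\gamma_T(\sigma)/4$, and \eqref{eq:gammalow} completes the proof.
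\end{proof}

\subsection{Proof of Proposition \ref{prop:lcc}}

\begin{proof}
We use the theorem of Alon, Frankl and Lov\'asz \cite{afl}: if $N\ge Da+(t-1)(D-1)$ and the $a$-element subsets of $[N]$ are colored with $t$ colors, then some $D$ pairwise disjoint subsets have the same color.

For each $T\subseteq[N]$ with $|T|=m-1$, choose a nonzero $u^T\in\R^m$ orthogonal to all $\alpha_j$, $j\in T$. Scale it so that $u^T\in[-1,1]^m$ and $u^T_i=1$ for some $i$, and color $T$ by that $i$. With $a=m-1$ and $t=m$, the hypothesis of the theorem reads $N\ge(2D-1)(m-1)$. So there are pairwise disjoint sets $T_1,\dots,T_D$ of a common color $i_0$.

Let $X_i=(\pm u^{T_1}_i,u^{T_2}_i,\dots,u^{T_D}_i)$, with the same sign for all $i$. For $j\in T_e$, coordinate $e$ of $\sum_i\alpha_{j,i}X_i$ vanishes. Hence all $D(m-1)$ workers in $T_1\cup\dots\cup T_D$ return zero for both signs, while $f(X_{i_0})=\pm1$.
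\end{proof}

\section{Limitations}

The lower bounds concern linear encoders and worst-case real inputs, as in \cite{jeong}. They do not cover encoders that first quantize the input and then pack digits, in the manner of \cite{tang}. The converse for matrix multiplication uses block width $w\ge m$, and we do not know whether a nonlinear decoder can improve the exponent for narrower blocks. The exponents are exact, but the constants are not optimized, and $\Gamma$ can be exponentially large in $k$. Theorem~\ref{thm:random} lets $\sigma\to0$ for each fixed $N$. Proposition~\ref{prop:lcc} leaves open the case $N<(2D-1)(m-1)$.

\end{document}
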